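# Minimax Off-Policy Learning by Counterfactual Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the deploy-time performance of a policy can be learned off-policy, from one trajectory, with no model of values or density ratios. We propose the *extrapolated objective*, which continues the counterfactual objective of Zhang et al. (2019) from small $\hat\gamma$ to $\hat\gamma=1$ through a signed emphatic weighting. We prove the Off-Policy Extrapolation Theorem: under *every* convex assumption on the deployed system, this objective is minimax optimal for prediction and control, up to logarithmic factors and the mixing time of the behavior policy. For systems controlled with a time step $\Delta$, we obtain a dichotomy: the sample complexity is polynomial in $1/\Delta$ for quasi-analytic smoothness classes and exponential for the other classes. For jump processes we determine the degree of the polynomial up to a constant factor. We also find the exact minimax exponent for populations drawn from any family of Markov chains.

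## 1 Introduction

An off-policy reinforcement learning (RL) agent follows a behavior policy in order to learn about a target policy. In a continuing task, what matters is the long-run reward of the target policy once it is deployed, known as the *alternative life objective*. Off-policy actor-critic methods (Degris et al., 2012; Imani et al., 2018) optimize the excursion objective instead. Zhang et al. (2019) show that the two can disagree and connect them with the *counterfactual objective* $J_{\hat\gamma}$, $\hat\gamma\in[0,1]$. Their estimator needs $\hat\gamma<1$, and their robot experiments use $\hat\gamma=0.2$. This leaves open how much off-policy data can reveal about $\hat\gamma=1$.

Later work reaches $\hat\gamma=1$ by assuming that a known function class contains the density ratio or the value function (Liu et al., 2018; Kallus and Uehara, 2022). Without such a class, Hu and Wager (2023) show that the minimax prediction error is of order $n^{-1/(2+t_0\log K)}$, where $t_0$ is the mixing time and $K$ bounds the importance sampling ratio. The sample size is thus exponential in the number of steps needed to mix. Their lower bound assumes that nothing but mixing is known. It does not say what other knowledge is worth, or how to use it.

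We answer both questions with the counterfactual objective, viewed as a function of a complex $\hat\gamma$. Importance sampling estimates this function to accuracy about $n^{-1/2}$ on the disk $|\hat\gamma|\le K^{-1/2}$. We show that, in the minimax sense, the data contain essentially nothing else. Deploy-time performance is learnable to the extent that the values on this disk determine the value at $1$.

We make three contributions. First, we prove this statement for every convex class of deployed systems, for both prediction and control (Theorem 1). Second, we determine when the curse of horizon that comes from a fine time discretization is real. If the time step is $\Delta$, ordinary importance sampling costs $K^{\Theta(1/\Delta)}$ samples. The optimal cost is polynomial in $1/\Delta$ exactly when the smoothness class satisfies the Denjoy–Carleman condition (Theorem 2). For jump processes with physical mixing time $T$, the degree is $\Theta(T\log(1/\epsilon))$ (Theorem 3). Third, we compute the minimax exponent for populations drawn from an arbitrary family of Markov chains (Theorem 4). It recovers the exponent of Hu and Wager (2023) and is exponentially better for metastable systems.

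## 2 Background

We write matrices and vectors in bold. For a stochastic matrix $\mathbf P$, we use $\mathbf P^\infty$ to denote the Cesàro limit of its powers. It satisfies $\mathbf P\mathbf P^\infty=\mathbf P^\infty\mathbf P=(\mathbf P^\infty)^2=\mathbf P^\infty$. We use $\|\cdot\|_\infty$ for the maximum norm and its operator norm. Unless stated otherwise, $c$ and $C$ are positive universal constants. The notation $\tilde O$ hides factors polylogarithmic in its argument.

We consider an MDP with finite, but arbitrarily large, state and action spaces. The reward $R_{t+1}\in[-1,1]$ is drawn from a distribution determined by $(S_t,A_t)$. A policy $\pi$ induces a transition matrix $\mathbf P_\pi$ and a mean reward vector $\mathbf r_\pi$. The agent observes $n\ge3$ consecutive transitions of a known behavior policy $\mu$. We make two assumptions throughout.

- **(A1)** Every target policy satisfies $\pi(a|s)\le K\mu(a|s)$, where $K\ge2$.
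- **(A2)** The chain induced by $\mu$ is ergodic and starts from its stationary distribution $\mathbf d_\mu$. Any two rows of $\mathbf P_\mu^\tau$ are within $1/2$ in total variation.

We define $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$ and $\rho_{t:t'}\doteq\rho_t\cdots\rho_{t'}$, with empty products equal to $1$.

A *reward process* is a triple $(\boldsymbol\nu,\mathbf P,\mathbf r)$ of an initial distribution, a stochastic matrix, and a vector with $\|\mathbf r\|_\infty\le1$. Its *response* is the sequence $x_k\doteq\boldsymbol\nu^{\mathrm T}\mathbf P^k\mathbf r$, whose Cesàro limit we denote by $x_\infty$. The *deployment* of $\pi$ is the reward process $(\mathbf d_\mu,\mathbf P_\pi,\mathbf r_\pi)$. Its response satisfies

$$x_k=\mathbb E_\mu[\rho_{t:t+k}R_{t+k+1}].\tag{1}$$

The alternative life objective and the counterfactual objective are

$$J_\pi\doteq x_\infty,\qquad J_{\hat\gamma}\doteq(1-\hat\gamma)\sum_{k\ge0}\hat\gamma^kx_k.\tag{2}$$

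For an ergodic $\mathbf P_\pi$, these are the objectives of Zhang et al. (2019) with unit interest and $\gamma=0$. Any other constant discount $\gamma<1$ only rescales their $J_\pi$. We do not require $\mathbf P_\pi$ to be ergodic.

We represent prior knowledge by a nonempty class $\mathcal C$ of reward processes. The agent knows $\mathcal C$, $K$ and $\tau$.

**Prediction:** The agent is given a policy $\pi$ whose deployment lies in $\mathcal C$, and outputs an estimate $\hat J$. We use $\mathrm{Err}_n$ to denote the minimax value of $\mathbb E|\hat J-J_\pi|$. The maximum is over all MDPs and policies that meet these conditions.

**Control:** The agent is given a set $\Pi$ of at most $N$ policies, $N\ge2$, whose deployments lie in $\mathcal C$. It outputs $\hat\pi\in\Pi$. We use $\mathrm{Reg}_n$ to denote the minimax value of $\mathbb E[\max_{\pi\in\Pi}J_\pi-J_{\hat\pi}]$.

In either task, the *sample complexity* is the least $n$ for which the minimax value is at most $\epsilon$. In statements about prediction, we set $N=2$.

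## 3 The Extrapolated Objective

For real weights $q=(q_k)_{k\ge0}$, we define the *extrapolated objective*

$$J^q\doteq\langle q,x\rangle=\sum_kq_kx_k,$$

and we write $q(z)\doteq\sum_kq_kz^k$. By (2), $J^q$ is a linear combination of the derivatives of $J_{\hat\gamma}$ at $\hat\gamma=0$.

When $q$ has degree $D$, the objective has an emphatic form. Let $F_t\doteq\sum_{k\le D}q_k\rho_{t-k:t-1}$. By (1), $F_t\rho_tR_{t+1}$ is an unbiased sample of $J^q$. The law of the data does not depend on $\pi$, so $\nabla(F_t\rho_t)R_{t+1}$ is an unbiased sample of its policy gradient. With $q_k=\hat\gamma^k$, $F_t$ is a truncated followon trace (Sutton et al., 2016; Zhang and Whiteson, 2022).

The standard deviation of $\rho_{t:t+k}$ can grow like $K^{k/2}$, which suggests the dual norms

$$\|q\|_+^2\doteq\sum_kK^kq_k^2,\qquad\|x\|_-^2\doteq\sum_kK^{-k}x_k^2.$$

By Parseval's identity, $\|q\|_+$ is the root mean square of $q(z)$ on $|z|=\sqrt K$. Likewise, $\|x\|_-$ is the root mean square of $J_{\hat\gamma}/(1-\hat\gamma)$ on $|\hat\gamma|=K^{-1/2}$.

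To see why the weights need signs, consider the two responses $x_k\equiv1$ and $x_k=\lambda^k$, where $\lambda=e^{-1/H}$ and $H\ge1$. Suppose that $q\ge0$ has bias at most $1/4$ on both. Then $q(1)\ge3/4$ and $q(\lambda)\le1/4$. By Jensen's inequality, the mean lag under $q/q(1)$ is at least $H$, and hence

$$2\|q\|_+\ge q(K^{1/4})\ge\tfrac34K^{H/4}.$$

This applies to every counterfactual objective and to every fixed window of importance weights. The signed choice $q(z)=(z-\lambda)/(1-\lambda)$ has no bias on either response, and its norm is $O(\sqrt KH)$.

For a general class, let $\mathcal X$ be the convex hull of the responses of $\mathcal C$ and their negatives. We define the *extrapolation modulus*

$$\omega(\delta)\doteq\sup\{x_\infty:\ x\in\mathcal X,\ \|x\|_-\le\delta\}.$$

It measures how large the alternative life objective can be when the counterfactual objective is nearly zero for all small $\hat\gamma$. The modulus is nondecreasing. Since $\mathcal X$ is convex and contains $0$, we have $\omega(b\delta)\le b\,\omega(\delta)$ for $b\ge1$.

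The modulus also equals the best trade-off between bias and noise. This is a standard duality in optimal recovery (Donoho, 1994).

**Lemma 1.** *For every $\delta>0$,*

$$\omega(\delta)=\min_q\Big\{\sup_{x\in\mathcal X}|x_\infty-\langle q,x\rangle|+\delta\|q\|_+\Big\}.$$

*Proof.* The inequality $\le$ follows from Cauchy–Schwarz. For the converse, the convex set $\{(x_\infty,x):x\in\mathcal X\}$ is disjoint from the open convex set $\{(y,x):y>\omega(\delta),\ \|x\|_-<\delta\}$. Separating them gives $(\alpha,q)\ne0$ with $\alpha\ge0$ and

$$\alpha x_\infty-\langle q,x\rangle\le\alpha\,\omega(\delta)-\delta\|q\|_+\qquad(x\in\mathcal X).$$

Taking $x=0$ shows that $\alpha>0$. We divide by $\alpha$ and use $\mathcal X=-\mathcal X$. $\square$

## 4 Minimax Off-Policy Learning

In this section, we show that no algorithm does substantially better than extrapolation. We call a class $\mathcal C$ *convex* if it is closed under four operations.

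1. **Mixing:** choosing one of finitely many members at random, and running it.
2. **Scaling:** replacing $\mathbf r$ by $\xi\mathbf r$, where $\xi\in[-1,1]$.
3. **Delay:** replacing $\boldsymbol\nu^{\mathrm T}$ by $\sum_kw_k\boldsymbol\nu^{\mathrm T}\mathbf P^k$ for a probability distribution $w$.
4. **Recoding:** replacing a member by any reward process whose sequence $(r(S_k))_{k\ge0}$ has the same law.

Mixing describes a population of systems, such as patients or robots, each of which satisfies the assumption. Recoding says that the assumption concerns how the system behaves, whatever its states look like. Bounds on how fast the response settles, or on how smoothly it varies, define convex classes. Bounds on the number of states or on the rank do not.

**Theorem 1 (Off-Policy Extrapolation Theorem).** *For every class $\mathcal C$,*

$$\mathrm{Err}_n,\ \mathrm{Reg}_n\ \le\ C\,\omega(\delta_n),\qquad\delta_n\doteq\sqrt{\frac{K\tau\log^2n\,\log(nN)}{n}}.$$

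*This bound is attained by estimating, or maximizing, an extrapolated objective whose weights do not depend on the data. If $\mathcal C$ is convex, then*

$$\mathrm{Err}_n,\ \mathrm{Reg}_n\ \ge\ \frac{c}{\log n}\,\omega\Big(\sqrt{\frac{K\log N}{n}}\Big).$$

*Proof.* The two bounds are proved in Appendices A.1 and A.2. $\square$

The bounds differ by a factor of at most $C\sqrt\tau\log^{5/2}n$, uniformly in $\mathcal C$, $K$ and $N$. The algorithm uses states only to compute $\rho_t$, so it also applies under partial observability. The lower bound holds even when states are fully observed.

The main difficulty in the lower bound is that a trajectory reveals more than the response. It also reveals correlations between rewards, and a nonlinear estimator could use them to identify the system. We remove this information by giving each member of the population a hidden reward scale $\xi$. The mean of $\xi$ is of order $1/\log n$, while its other odd moments vanish up to order $\log n$. Changing the sign of $\xi$ then changes the response and leaves every higher-order moment within an observed run unchanged.

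## 5 Applications

We use Theorem 1 to answer three questions. 1) Does a finer time discretization make off-policy learning exponentially harder? 2) When the cost is polynomial, what is its degree? 3) What is the exact rate of convergence under a given assumption on the transition matrix?

### 5.1 High-Frequency Control

Suppose that one step lasts a physical time $\Delta\le1/2$, and that the deployed system settles in physical time $T\ge1$:

$$\|\mathbf P^k\mathbf r-\mathbf P^\infty\mathbf r\|_\infty\le2e^{-k\Delta/T}\qquad(k\ge0).\tag{3}$$

The horizon is then $T/\Delta$ steps. The matrix $(\mathbf P-\mathbf I)/\Delta$ plays the role of a time derivative, so we describe smoothness by

$$\|(\mathbf P-\mathbf I)^j\mathbf r\|_\infty\le M_j\Delta^j\qquad(j\ge1),\tag{4}$$

where $(M_j)_{j\ge0}$ is positive and log-convex, and $M_0=1$. Let $\mathcal C_\Delta$ be the class defined by (3) and (4).

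**Theorem 2.** *Fix $K$, $T$ and $(M_j)$. The following holds for both prediction and control over $\mathcal C_\Delta$.*

*(a) If $\sum_jM_{j-1}/M_j=\infty$, then for every $\epsilon>0$ there is a $D$ such that the sample complexity is $\tilde O(K\tau\Delta^{-2D}\log N)$ for all $\Delta\le1/D$.*

*(b) If $\sum_jM_{j-1}/M_j<\infty$, then for some $\epsilon>0$ the sample complexity is at least $K^{1/\Delta}/2$ for all small $\Delta$.*

*Proof.* We use the Denjoy–Carleman theorem (Rudin, 1987, Theorem 19.11). Under the condition in (a), it says that a smooth $f:\mathbb R\to\mathbb R$ with $|f^{(j)}|\le M_j$ and $f^{(j)}(0)=0$ for all $j\ge0$ vanishes identically.

By Theorem 1, it suffices to find, for each $\epsilon$, a $D$ such that $\omega(\Delta^D)\le\epsilon$ whenever $\Delta\le1/D$. Suppose that there is none. For each $D$ we then have a step $\Delta\le1/D$ and an $x\in\mathcal X$ with $\|x\|_-\le\Delta^D$ and $x_\infty>\epsilon$.

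Let $\partial$ denote the forward difference in $k$. Let $f_{D,j}$ be the piecewise linear function on $[0,\infty)$ with $f_{D,j}(k\Delta)=\Delta^{-j}\partial^jx_k$. By (4), it is bounded by $M_j$ and is $M_{j+1}$-Lipschitz, and its derivative is within $\Delta M_{j+2}$ of $f_{D,j+1}$. By Arzelà–Ascoli and a diagonal argument, there are a subsequence and a smooth $f$ such that $f_{D,j}\to f^{(j)}$ locally uniformly for every $j$.

Since $|x_k|\le K^{k/2}\Delta^D$, we have $|f_{D,j}(0)|\le(1+\sqrt K)^j\Delta^{D-j}\to0$. We may therefore extend $f$ by zero to $\mathbb R$ and conclude that $f\equiv0$. But (3) gives $f(t)\ge\epsilon-2e^{-t/T}$, a contradiction. This proves (a). Part (b) is proved in Appendix A.3. $\square$

Part (a) covers analytic control systems in any dimension, since our upper bounds do not use the finiteness of the state space. Consider the dynamics $s'=s+\Delta G(s,a)$, with restarts of probability $\Delta/T$ to ensure mixing. Suppose that $G$, $\pi$ and the mean reward extend to bounded holomorphic functions of $s$ on a complex strip. For $j\le c/\Delta$, Cauchy's estimate shows that each application of $\mathbf P-\mathbf I$ costs a factor $Cj\Delta$ if we give up a fraction $1/(2j)$ of the strip. For larger $j$, the trivial bound $2^j$ suffices. Thus (4) holds with $M_j=(Cj)^j$, for which the series diverges. Here $c$ and $C$ depend on the system. In contrast, the slightly weaker assumption $M_j=j^{(1+\eta)j}$ falls under (b) for every $\eta>0$.

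We next consider *jump MDPs*, in which every action leaves the state unchanged with probability at least $1-\Delta$. They arise from queues and other continuous-time chains with bounded rates, and they satisfy (4) with $M_j=2^j$. The agent now sees every jump and the action that caused it. One might therefore expect a fixed amount of physical time, or $O(1/\Delta)$ samples, to suffice. It does not.

**Theorem 3.** *Let $T\ge64$, $\Delta\le1/4$, $\epsilon\le1/16$ and $\tau\ge4/\Delta$. Over jump MDPs whose target deployments satisfy (3), the sample complexity $n^*$ of prediction or control satisfies*

$$(1/\Delta)^{T\log(1/\epsilon)/256}\ \le\ n^*\ \le\ \tilde O\big(\tau\log N\cdot(K/\Delta)^{CT\log(1/\epsilon)}\big).$$

*Proof.* Write $\mathbf P_\pi=(1-\Delta)\mathbf I+\Delta\mathbf Q$, where $\mathbf Q$ is stochastic. Let $\epsilon'\doteq c\epsilon$, $k\doteq\lceil(T/\Delta)\log(1/\epsilon')\rceil$ and $D\doteq\lceil2k\Delta+\log(1/\epsilon')\rceil$. We truncate the binomial expansion of $z^k$:

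$$q(z)\doteq\sum_{j\le D}\binom kj\Delta^j(1-\Delta)^{k-j}\Big(\frac{z-1+\Delta}{\Delta}\Big)^j.$$

Since $\|\mathbf Q^j\|_\infty=1$,

$$\|q(\mathbf P_\pi)-\mathbf P_\pi^k\|_\infty\le\Pr(\mathrm{Bin}(k,\Delta)>D)\le e^{(e-1)k\Delta-D}\le\epsilon'.$$

Together with (3) and Lemma 1, this gives $\omega(\delta)\le3\epsilon'+\delta\big((\sqrt K+1)/\Delta\big)^D$. The upper bound follows from Theorem 1, as $D=O(T\log(1/\epsilon))$. The lower bound is proved in Appendix A.4. $\square$

### 5.2 Exact Exponents

Let $\mathcal P$ be any nonempty family of stochastic matrices. Let $\mathcal C(\mathcal P)$ be the smallest convex class that contains every reward process with $\mathbf P\in\mathcal P$. It describes populations of systems whose dynamics lie in $\mathcal P$. We define

$$\Omega\doteq\Big\{z\in\mathbb C:\ \sup_{\mathbf P\in\mathcal P}\big\|(z\mathbf I-\mathbf P+\mathbf P^\infty)^{-1}\big\|_\infty=\infty\Big\},$$

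where a missing inverse has infinite norm. Let $h$ be the probability that planar Brownian motion started at $1$ reaches the circle $|z|=\sqrt K$ without touching $\Omega$. In particular, $h=0$ if $1\in\Omega$.

**Theorem 4.** *For every family $\mathcal P$ and fixed $K,\tau,N$, both $\mathrm{Err}_n$ and $\mathrm{Reg}_n$ over $\mathcal C(\mathcal P)$ equal $n^{-h/2+o(1)}$.*

*Proof.* We show in Appendix A.5 that $\omega(\delta)=\delta^{h+o(1)}$. The claim then follows from Theorem 1. $\square$

When $h>0$, the sample complexity is therefore $\epsilon^{-2/h+o(1)}$.

**Proposition 1.** *Fix $K$, $T\ge1$ and $\lambda=e^{-1/t_0}\in(0,1)$. In (b) and (c), let $\Delta\to0$.*

*(a) Let $\mathcal P$ consist of the matrices whose rows are pairwise within $\lambda$ in total variation. Then $2/h=2+t_0\log K$.*

*(b) Let $\mathcal P$ consist of the matrices $(1-\Delta)\mathbf I+\Delta\mathbf Q$ with $\mathbf Q$ as in (a). Then $2/h=2t_0\log(1/\Delta)+O(1)$.*

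*(c) Suppose that each $\mathbf P\in\mathcal P$ satisfies $\|\mathbf P-\mathbf F\|_\infty\le2\Delta$ for a stochastic $\mathbf F$, and that for all $k\ge0$,*

$$\|\mathbf F^k-\mathbf F^\infty\|_\infty\le2\lambda^k,\qquad\|\mathbf P^k-\mathbf P^\infty\|_\infty\le2e^{-k\Delta/T}.$$

*Then $2/h=O(\log(1/\Delta))$.*

*Proof.* See Appendix A.6. $\square$

Part (a) is the exponent of Hu and Wager (2023). Part (c) describes metastable systems, which mix quickly inside regions and move rarely between them. The regions are unknown and their number is arbitrary. In (b) and (c) the mixing time is of order $1/\Delta$, so mixing alone would give an exponent of order $1/\Delta$. Extrapolation reduces it to order $\log(1/\Delta)$.

## 6 Related Work

The closest result is that of Hu and Wager (2023). Their partial-history estimator is the extrapolated objective with $q(z)=z^k$. They prove it optimal for prediction under a mixing assumption and suggest policy learning as future work. Theorem 1 treats every convex assumption and covers control, including the dependence on the number of policies. Sekhari et al. (2021) also estimate early rewards by importance sampling and extrapolate them. They use an autoregression that holds in low-rank MDPs, and their cost is exponential in the rank. Our classes have unbounded rank.

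The counterfactual objective builds on the discounted density ratio of Gelada and Bellemare (2019). Density ratio methods (Liu et al., 2018; Kallus and Uehara, 2022) can reach parametric rates given suitable function classes. Recently, van der Laan and Kallus (2026) removed Bellman completeness from this approach, leaving an error that depends on how well the class approximates the ratio. We use no function class. Fedus et al. (2019) combine values across discount factors, and Tang et al. (2021) expand values in the discount factor. The sensitivity of RL to the time step is studied by Munos (2006) and Tallec et al. (2019). Yao et al. (2026) give off-policy guarantees for continuous-time control using features. To our knowledge, none of these works characterizes the minimax cost of a small time step.

Several of our tools come from nonparametric statistics. The link between moduli of continuity and minimax risk is due to Donoho and Liu (1991) and Donoho (1994). Polyanskiy and Wu (2019) sharpen it and evaluate such moduli by complex analysis. For independent episodes, their theory leads to averages of general functions of an episode. Our lower bound shows that fixed weights, applied linearly to the rewards, are enough. Moment matching goes back at least to Lepski et al. (1999), and polynomial approximation is used for off-policy bandits by Ma et al. (2022). Hiding a latent state among many observations is a standard device (Sekhari et al., 2021; Foster et al., 2022). The construction for Theorem 3 is inspired by the non-identifiability of competing risks (Tsiatis, 1975).

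## 7 Conclusions

We introduced the extrapolated objective and proved that it is nearly minimax optimal for the alternative life objective under every convex assumption. This reduces model-free off-policy learning to the continuation of the counterfactual objective in $\hat\gamma$. The reduction gives a polynomial–exponential dichotomy for high-frequency control and exact exponents for populations of Markov chains.

Our guarantees are statistical. They take the class as known and the maximization over $\Pi$ as given. The polynomial degrees can be large, which Theorem 3 shows to be unavoidable. The general lower bound uses populations, and so it need not hold for a single chain of bounded size. Adapting to an unknown class and finding the exact dependence on $\tau$ remain open.

## A Proofs

The lower bounds use the usual testing argument. Suppose that two priors on MDPs give trajectory laws within $v$ in total variation. Then any test between them errs with average probability at least $(1-v)/2$. If one policy has value $+J$ under the first prior and $-J$ under the second, and another policy has value $0$ under both, then

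$$\mathrm{Err}_n,\ \mathrm{Reg}_n\ge(1-v)J/2.\tag{5}$$

### A.1 Proof of the Upper Bound in Theorem 1

*Proof.* We construct estimates with $\mathbb E\max_{\pi\in\Pi}|\hat J_\pi-J_\pi|\le C\omega(\delta_n)$. A maximizer of $\hat J_\pi$ then has at most twice this regret.

Every response has $\|x\|_-\le\sqrt2$, so $|J_\pi|\le\omega(\sqrt2)$. If $\delta_n$ exceeds a small universal constant, the estimate $0$ suffices. Otherwise, let

$$L\doteq\lceil\log_2n\rceil,\quad\ell\doteq3\tau L,\quad B\doteq\lfloor n/\ell\rfloor-1,\quad u\doteq\log(2n^3N).$$

Then $B\ge n/(2\ell)$ and $B/u\ge K$. Let $D$ be the largest integer with $K^{D+1}\le B/u$, so that $0\le D<L$. Let $q$ attain the minimum in Lemma 1 at $\delta_n$. We define

$$\hat x_k\doteq\frac1{B\ell}\sum_{t=0}^{B\ell-1}\rho_{t:t+k}R_{t+k+1},\qquad\hat J_\pi\doteq\sum_{k\le D}q_k\hat x_k,$$

and clip $\hat J_\pi$ to $[-\omega(\sqrt2),\omega(\sqrt2)]$.

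We split the start times $t$ into residue classes modulo $\ell$. Within a class, consecutive windows of $L$ transitions are at least $2\tau L$ steps apart. By (A2), their joint law is within $B/n^2$ in total variation of the law of $B$ independent stationary windows.

Each summand of $\hat x_k$ is bounded by $K^{k+1}$. Its second moment is also at most $K^{k+1}$, because $\mathbb E_\mu[\rho_{t:t+k}]=1$. We apply Bernstein's inequality within each class and take a union bound over classes, lags and policies. With probability at least $1-2/n$,

$$|\hat x_k-x_k|\le3\sqrt{K^{k+1}u/B}\qquad(k\le D,\ \pi\in\Pi).$$

Moreover, $|x_k|\le1$ and $\sum_{k>D}K^{-k}\le2Ku/B$. On this event, Cauchy–Schwarz gives

$$\Big|\sum_{k\le D}q_k\hat x_k-\langle q,x\rangle\Big|\le\|q\|_+\big(3\sqrt L+\sqrt2\big)\sqrt{Ku/B}\le C\delta_n\|q\|_+.$$

By Lemma 1, the total error is then at most $C\omega(\delta_n)$. The complementary event contributes at most $4\omega(\sqrt2)/n\le C\omega(\delta_n)$, since $\delta_n\ge1/n$. $\square$

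### A.2 Proof of the Lower Bound in Theorem 1

**Lemma 2.** *For every integer $D\ge1$ there is a finitely supported random variable $\xi\in[-1,1]$ such that $\Pr(\xi=0)\ge1/2$, $\mathbb E\xi=1/(2D)$, and $\mathbb E\xi^j=0$ for all odd $j$ with $3\le j\le D$.*

*Proof.* Bernstein's polynomial inequality states that $|p'(0)|\le D\max_{[-1,1]}|p|$ when $p$ has degree at most $D$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. Hence $p'(0)/D=\sum_iw_ip(u_i)$ for finitely many $u_i\in[-1,1]$, with $\sum_i|w_i|\le1$. Let $\xi=u_i\operatorname{sign}(w_i)$ with probability $|w_i|/2$, and let $\xi=0$ otherwise. For odd $j$ we get $\mathbb E\xi^j=\frac12\sum_iw_iu_i^j$, which has the required values. $\square$

*Proof of the lower bound.* Let $m\doteq\lfloor\log_2N\rfloor$ and $D\doteq\lceil\log_2(16n)\rceil\ge6$. Take any $x\in\mathcal X$ with $\|x\|_-^2\le Km/n$ and $x_\infty\ge0$. By mixing and scaling, $x$ is the response of some $(\boldsymbol\nu,\mathbf P,\mathbf r)\in\mathcal C$. Since $m\ge\frac12\log N$, it suffices to prove the lower bound $x_\infty/(24D)$.

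**The MDP:** Fix signs $\sigma\in\{\pm1\}^m$. The states are a hub and the triples $(i,\xi,s)$, where $i\le m$ is a context and $s$ is a state of $\mathbf P$. There are two actions.

- `stop` leads to the hub, with reward $0$.
- At the hub, `go` gives reward $0$ and draws a triple. Its entries are independent, with $i$ uniform, $\xi$ as in Lemma 2, and $s\sim\boldsymbol\nu$.
- At $(i,\xi,s)$, `go` gives a reward $\pm1$ with mean $\sigma_i\xi r(s)$ and independently moves $s$ according to $\mathbf P$.

We delete unreachable states. The behavior policy chooses `go` with probability $1/2$ at the hub and $1/K$ elsewhere. Every step leads to the hub with probability at least $1/2$, so (A2) holds for every $\tau\ge1$.

A *run* is a maximal stay away from the hub. Its *age* is the number of `go` steps taken in it so far. Under $\mathbf d_\mu$, the agent is away from the hub with some probability $p\ge1/3$. Given this event, the age is $k$ with probability $(1-1/K)K^{-k}$.

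For $I\subseteq\{1,\dots,m\}$, let $\pi_I$ choose `go` in the contexts of $I$ and `stop` everywhere else, including the hub. These $2^m\le N$ policies satisfy (A1). Up to recoding, each deployment is a mixture of scaled and delayed copies of $(\boldsymbol\nu,\mathbf P,\mathbf r)$, so it lies in $\mathcal C$. Delay does not change $x_\infty$, and therefore

$$J_{\pi_I}=\frac{p\,x_\infty}{2Dm}\sum_{i\in I}\sigma_i.\tag{6}$$

**One run:** Consider a run in context $i$ with $k\le D$ `go` steps. The probability of the rewards $y\in\{\pm1\}^k$ is

$$p_{\sigma_i}(y)=2^{-k}\,\mathbb E\prod_{l<k}\big(1+\sigma_i\xi\,y_l\,r(s_l)\big),$$

where $(s_l)$ is the chain $(\boldsymbol\nu,\mathbf P)$, independent of $\xi$. We expand the product. Terms of even degree in $\xi$ do not depend on $\sigma_i$, and terms of odd degree at least $3$ have mean zero. Thus

$$p_+(y)-p_-(y)=\frac{2^{-k}}D\sum_{l<k}y_lx_l.$$

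The event $\xi=0$ gives $p_-(y)\ge2^{-k-1}$. Consequently,

$$\mathrm{KL}(p_+\|p_-)\le\chi^2(p_+\|p_-)\le\frac2{D^2}\sum_{l<k}x_l^2.\tag{7}$$

**The trajectory:** Suppose first that the agent sees everything except $(\xi,s)$. We also reveal the past of the run in progress at time $0$. The *skeleton*, which consists of the hub visits, actions and contexts, has a law that does not depend on $\sigma$. Given the skeleton, the rewards of different runs are independent.

Except with probability $nK^{-D}\le1/16$, no run has more than $D$ recorded `go` steps. At each of the $n$ time steps, a `go` step of age $l$ in context $i$ occurs with probability at most $K^{-l-1}/m$. The same bound holds for the whole revealed past.

Now flip one sign $\sigma_i$. By (7), the conditional KL divergence, integrated over the skeletons without long runs, is at most

$$\frac2{D^2}\cdot\frac{n+1}{Km}\|x\|_-^2\le\frac2{27}.$$

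By the inequalities of Pinsker and Jensen, the two laws are within $1/16+\sqrt{1/27}<1/3$ in total variation.

**Full observation:** At each step away from the hub, we append a fresh uniform label $b\in\{1,\dots,U\}$ to the state. We then rename the triples $(\xi,s,b)$ by a uniformly random permutation, drawn once, and leave the context visible. Each permutation gives a fully observed MDP. The policies do not depend on the permutation, and the deployments are only recoded.

Except with probability $(n+1)^2/U$, all labels are distinct. In that case the observed names form a uniformly random sequence of distinct names, independent of the skeleton and the rewards. For large $U$, flipping one sign therefore changes the averaged law of the full trajectory by at most $1/2$ in total variation.

Under a uniform prior on $\sigma$, any algorithm thus misjudges each sign with probability at least $1/4$. By (6), its regret is at least $p\,x_\infty/(8D)\ge x_\infty/(24D)$. For prediction, we take $m=1$ and apply (5). $\square$

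### A.3 Proof of Theorem 2(b)

*Proof.* When $\sum_jM_{j-1}/M_j<\infty$, there is a smooth nonzero $\phi\ge0$, supported in an interval $[1,L]$, with $|\phi^{(j)}|\le M_j$ for all $j\ge0$. It is a translate of the convolution of the uniform densities of widths $a_j=2M_{j-1}/M_j$ for $j\ge1$ and $a_0=\max(1,a_1)$ (Hörmander, 1990, Theorem 1.3.5).

Let $\eta\doteq\Delta/T$, $\phi_k\doteq\phi(k\Delta)$ and $A\doteq1/(e^{2L}+L+1)$. The states are $0,\dots,m$, where $m\doteq\lceil L/\Delta\rceil$. The action `stop` leads to $0$ with reward $0$. The action `go` leads from $k$ to $0$ with probability $\eta$, and to $\min(k+1,m)$ otherwise. Its reward is $\sigma r(k)$, where $\sigma=\pm1$ is unknown and

$$r(k)\doteq A(1-\eta)^{-k}\phi_k\in[0,1].$$

The behavior policy chooses `go` with probability $1/K$. Then (A1) and (A2) hold, with the two constant policies as targets. Always stopping earns $0$. Let $\mathbf P$ be the transition matrix of always going. The restarts give (3).

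To check (4), let $(\mathbf Gf)(k)\doteq(1-\eta)f(\min(k+1,m))-f(k)$, so that $(\mathbf P-\mathbf I)f=\mathbf Gf+\eta f(0)\mathbf 1$. Since $\mathbf P-\mathbf I$ annihilates constants, induction gives

$$(\mathbf P-\mathbf I)^j\mathbf r=\mathbf G^j\mathbf r+\eta\,(\mathbf G^{j-1}\mathbf r)(0)\,\mathbf 1,\qquad(\mathbf G^j\mathbf r)(k)=A(1-\eta)^{-k}\partial^j\phi_k.$$

We have $|\partial^j\phi_k|\le M_j\Delta^j$, and all differences vanish for $k\ge m$. By telescoping, $|\partial^{j-1}\phi_0|\le mM_j\Delta^j$. Also, $(1-\eta)^{-k}\le e^{2L}$ for $k<m$, and $\eta m\le L+1$. These bounds give (4).

The value of always going is $\sigma J$, where

$$J=\sum_k\eta(1-\eta)^kr(k)=\frac{A\Delta}T\sum_k\phi_k\longrightarrow\frac AT\int\phi>0\qquad(\Delta\to0).$$

A nonzero reward requires a state $k\ge1/\Delta$, and such states have total probability at most $K^{-1/\Delta}$ under $\mathbf d_\mu$. If $n\le K^{1/\Delta}/2$, the two signs therefore give laws within $1/2$ in total variation. The claim follows from (5). $\square$

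### A.4 Proof of the Lower Bound in Theorem 3

*Proof.* Let $d$ be the largest integer with $e^{-64d/T}>4\epsilon$. Then $d\ge1$ and $d+1\ge T\log(1/\epsilon)/128$. We show that $n\le\Delta^{-(d+1)/2}$ samples do not suffice. Let $D\doteq4d$.

**Types:** Let $\lambda_*\doteq1/16$, and let $\lambda_j\doteq\frac14+\frac j{4d}$ for $0\le j\le d$. Let $l_j$ be the value at $\lambda_*$ of the $j$-th Lagrange basis polynomial for the nodes $\lambda_0,\dots,\lambda_d$. Then

$$\sum_j|l_j|\le\sum_j\frac{(2d)^d}{j!\,(d-j)!}\le(4e)^d.$$

A *type* is a pair $(\lambda,f)$ of a rate and a sign. We give weight $1$ to $(\lambda_*,1)$ and weight $|l_j|(\lambda_*/\lambda_j)^D$ to $(\lambda_j,-\operatorname{sign}l_j)$. The latter weights sum to some $\kappa\le(4e/256)^d\le e^{-3d}$. Normalizing gives a distribution of types such that, for every function $g$,

$$\mathbb E[f\lambda^Dg(\lambda)]=\frac{\lambda_*^D}{1+\kappa}\Big(g(\lambda_*)-\sum_jl_jg(\lambda_j)\Big).\tag{8}$$

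**The MDP:** There are $U$ units with independently drawn types. A state consists of a unit and a stage in $\{0,\dots,D\}$. A *restart* moves to stage $0$ of a uniformly chosen unit.

- At a stage below $D$, `go` advances one stage with probability $\Delta\lambda$ and restarts with probability $\Delta/T$. The action `stop` restarts with probability $\Delta(1-\lambda-1/T)$.
- At stage $D$, `go` earns $\sigma f$ and restarts with probability $\Delta/T$. The action `stop` restarts with probability $\Delta$.

Here $\sigma=\pm1$ is unknown. Otherwise the state is unchanged, and all other rewards are $0$. This is a jump MDP. The uniform behavior policy restarts with probability at least $\Delta/4$ from every state, so (A2) holds already with $\tau_0\doteq\lceil4/\Delta\rceil$. The two constant policies satisfy (A1) and (3).

Always stopping earns $0$. Under always going, the restart probability is the same in all states, and a unit reaches stage $D$ before a restart with probability $(\lambda/(\lambda+1/T))^D$. As $U\to\infty$, the value of this policy therefore converges in mean to $\sigma J$, where

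$$J=\mathbb E\Big[f\Big(\frac{\lambda}{\lambda+1/T}\Big)^D\Big]\ge\frac{e^{-64d/T}-\kappa}{1+\kappa}\ge0.8\,e^{-64d/T}>3.2\,\epsilon.$$

**One run:** Consider the observations between two restarts, for a unit of fresh type. Runs that do not reach stage $D$ have the same probability under both signs. Let $w$ be a history that ends on arrival at stage $D$. Suppose that it has $n_1$ `go` steps and $n_0$ `stop` steps that keep the state. Its probability given $\lambda$ is $\lambda^Dg_w(\lambda)$, where

$$g_w(z)\doteq\Big(\frac\Delta2\Big)^D\Big(\frac{1-\Delta/2-\Delta\zeta}2\Big)^{n_1}\Big(\frac{1-\Delta/2+\Delta\zeta}2\Big)^{n_0},\qquad\zeta\doteq z-\frac12+\frac1T.$$

The rest of the run depends on the type only through $\sigma f$. The total variation between the two laws of a run is therefore at most

$$v_1\doteq\sum_w\big|\mathbb E[f\lambda^Dg_w(\lambda)]\big|.$$

Consider the circle $|\zeta|=\varrho\doteq1/(2\sqrt\Delta)\ge1$. By the parallelogram law, on this circle

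$$\tfrac12|1-\Delta/2-\Delta\zeta|+\tfrac12|1-\Delta/2+\Delta\zeta|\le\sqrt{(1-\Delta/2)^2+\Delta/4}\le1-\Delta/4.$$

Summing a geometric series for each stage gives $\sum_w|g_w(z)|\le2^D$ there. Hermite's interpolation formula states that

$$g_w(\lambda_*)-\sum_jl_jg_w(\lambda_j)=\frac1{2\pi\mathrm i}\oint\frac{g_w(z)}{z-\lambda_*}\prod_{j=0}^d\frac{\lambda_*-\lambda_j}{z-\lambda_j}\,dz.$$

The point $\lambda_*$ and all the nodes lie inside the circle, at distance at least $\varrho/2$ from it, and $|\lambda_*-\lambda_j|\le1/2$. With (8), we obtain

$$v_1\le16^{-D}\cdot2^D\cdot2\varrho^{-(d+1)}\le\Delta^{(d+1)/2}/500.$$

**The trajectory:** We replace the stationary start by a restart at time $-4\tau_0$. This changes each of the two laws by at most $1/16$ in total variation. There are then at most $n+4\tau_0+1$ runs, and they use distinct units with probability tending to $1$ as $U\to\infty$. The two trajectory laws are thus within

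$$\tfrac18+(n+4\tau_0+1)\,v_1+o(1)<\tfrac14.$$

By (5), letting $U\to\infty$, the error and the regret are at least $3J/8>\epsilon$. $\square$

### A.5 Proof of Theorem 4

We use the following form of the classical two-constants theorem.

**Lemma 3.** *Let $E\subset\{|z|<\sqrt K\}$ be compact, with $1\notin E$. Let $h_E$ be the probability that Brownian motion from $1$ reaches $|z|=\sqrt K$ before $E$. Let $g$ be holomorphic near $\{|z|\le\sqrt K\}\setminus\operatorname{int}E$. If $|g|\le a$ on $\partial E$, and $g$ has root mean square at most $b$ on $|z|=\sqrt K$, then*

$$|g(1)|\le e^6a^{1-h_E}b^{h_E}.$$

*Proof.* Let $W$ be the point where the motion first meets $E$ or the circle. Since $\log|g|$ is subharmonic and bounded above, $\log|g(1)|\le\mathbb E\log|g(W)|$. On $\partial E$ we use $\log|g|\le\log a$. On the circle we use $\log|g|\le\log b+|g|/b$. The law of $W$ on the circle is dominated by the exit law from the full disk. The density of that law is the Poisson kernel, which is at most $(\sqrt K+1)/(\sqrt K-1)<6$. Hence the term $|g|/b$ contributes at most $6$. $\square$

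*Proof of Theorem 4.* Let $\mathbf A_{\mathbf P}\doteq\mathbf P-\mathbf P^\infty$, and let $\mathbf A$ be the direct sum of these matrices under the supremum norm. Then $\Omega$ is the spectrum of $\mathbf A$. For $k\ge1$ we have $\mathbf A_{\mathbf P}^k=\mathbf P^k-\mathbf P^\infty$, which has norm at most $2$. So $\Omega$ is a compact subset of the closed unit disk. The set $\mathcal X$ is the convex hull of the responses with $\mathbf P\in\mathcal P$, because the four operations preserve this hull.

**Upper bound on $\omega$:** We may assume that $1\notin\Omega$, since otherwise $\omega\le1$ suffices. For a response with $\mathbf P\in\mathcal P$, the counterfactual objective at $\hat\gamma=1/z$, $|z|>1$, is

$$g(z)\doteq(z-1)\sum_kx_kz^{-k-1}=x_\infty+(z-1)\,\boldsymbol\nu^{\mathrm T}(z\mathbf I-\mathbf A_{\mathbf P})^{-1}(\mathbf r-\mathbf P^\infty\mathbf r).$$

The right side is holomorphic off $\Omega$ and equals $x_\infty$ at $z=1$. Let $E$ be the closed $\eta$-neighborhood of $\Omega$, for a small $\eta$. The resolvent of $\mathbf A$ is bounded on $\partial E$, so $|g|\le C_\eta$ there. These properties pass to all $x\in\mathcal X$.

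If $\|x\|_-\le\delta$, the root mean square of $g$ on $|z|=\sqrt K$ is at most $2\delta$. Lemma 3 gives $\omega(\delta)\le C'_\eta\delta^{h_E}$. A Brownian path stopped at the circle is compact. If it misses $\Omega$, it also misses $E$ for small $\eta$. Hence $h_E\to h$ as $\eta\to0$.

**Lower bound on $\omega$:** Let $\delta\le1$ and $w\doteq\omega(\delta)$, and take $q$ from Lemma 1. Choosing $\boldsymbol\nu$ to be a point mass and $\mathbf r$ a vector of signs shows that

$$\|q(\mathbf P)-\mathbf P^\infty\|_\infty\le w\quad(\mathbf P\in\mathcal P),\qquad\|q\|_+\le w/\delta.$$

The partial sums of $q$ satisfy these bounds with an error tending to zero, so we may treat $q$ as a polynomial. Applying the first bound to $\mathbf 1$ gives $|q(1)|\ge1-w$. Moreover, $\mathbf A_{\mathbf P}(q(\mathbf P)-\mathbf P^\infty)=\mathbf A_{\mathbf P}\,q(\mathbf A_{\mathbf P})$. The spectral mapping theorem then gives $|zq(z)|\le2w$ on $\Omega$.

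If $1\in\Omega$, it follows that $w\ge1/3$. Otherwise, Lemma 3 applied to $zq(z)$ gives

$$1-w\le e^6(2w)^{1-h}\big(\sqrt K\,w/\delta\big)^h.$$

In both cases, $w\ge c(\delta/\sqrt K)^h$. $\square$

### A.6 Proof of Proposition 1

*Proof.* Consider an annulus with radii $a<b$. Brownian motion started at distance $r$ from its center exits through the outer circle with probability $\log(r/a)/\log(b/a)$. We also use the identity

$$(z\mathbf I-\mathbf A_{\mathbf P})^{-1}=z^{-1}\mathbf P^\infty+(z\mathbf I-\mathbf P)^{-1}(\mathbf I-\mathbf P^\infty),\tag{9}$$

where the inverse on the right is taken on the range of $\mathbf I-\mathbf P^\infty$.

(a) We have $\|\mathbf A^k\|_\infty\le2\lambda^k$, so $\Omega\subseteq\{|z|\le\lambda\}$. Consider a chain that steps along a cycle with probability $\lambda$ and otherwise moves to a uniform state. Its nontrivial eigenvalues are $\lambda$ times the nontrivial roots of unity of that order. Since $\Omega$ is closed, it contains the circle $|z|=\lambda$. Hence $h=\log(1/\lambda)/\log(\sqrt K/\lambda)$.

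(b) By (a) and (9), $\Omega\setminus\{0\}$ lies in the disk with center $1-\Delta$ and radius $\lambda\Delta$, and contains its boundary. Brownian motion almost surely misses the point $0$. The circle $|z|=\sqrt K$ lies between the circles of radii $\sqrt K\pm1$ around that center. Hence $1/h=t_0\log(1/\Delta)+O(1)$.

(c) Constants here depend on $K$, $T$ and $\lambda$. For $|z|>\lambda$ and $z\ne1$,

$$\|(z\mathbf I-\mathbf F)^{-1}\|_\infty\le\frac1{|z-1|}+\frac2{|z|-\lambda}.$$

A Neumann series and (9) show that $\Omega\subseteq\{|z|\le\lambda+16\Delta\}\cup\{|z-1|\le8\Delta\}$. The mixing bound on $\mathbf P$ shows that $\operatorname{Re}z\le1-\Delta/(2T)$ on $\Omega$.

Let $b\doteq\min(1-\lambda,\sqrt K-1)/4$, and follow the motion through three stages. By scaling, it reaches $|z-1|=16\Delta$ without entering that half-plane with probability at least $c$. It then reaches $|z-1|=b$ before $|z-1|=8\Delta$ with probability at least $c/\log(1/\Delta)$. Finally, with probability at least $c$, it reaches $|z|=\sqrt K$ while avoiding the two fixed disjoint disks $|z|\le(1+\lambda)/2$ and $|z-1|\le b/2$. For small $\Delta$, such a path misses $\Omega$. The strong Markov property gives $h\ge c/\log(1/\Delta)$. $\square$
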